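# The Approximation Threshold of Sparse Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well Sparse Reduced-Rank Regression (SRRR) can be solved in polynomial time when nothing is assumed about the data or the regularization parameter. We show that a deterministic rounding of a convex relaxation comes within a factor $\alpha+\varepsilon$ of the optimal value, where $\alpha=1.1078\ldots$ is an explicit algebraic number, and that every factor below $\alpha$ is NP-hard to achieve. More precisely, we compute the best possible guarantee as a function of the optimal value. This function has a threshold. If the optimum improves on the null model by a fixed fraction larger than $1/16$, then a constant improvement can be found efficiently, whereas at $1/16$ this is NP-hard. We also obtain the exact guarantees for algorithms that may exceed the prescribed rank by a constant factor.

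## 1 Introduction

In regression with many outputs, the coefficient matrix is often required to have low rank and to use few input variables. The first requirement alone leads to a singular value decomposition, and the second, expressed by a group-Lasso penalty, leads to a convex problem. Their combination is usually handled by local methods, and little is known about the quality of the solutions that can be computed in general.

Let $X\in\mathbb R^{n,p}$ be a design matrix, $Y\in\mathbb R^{n,k}$ a nonzero matrix of responses, $\lambda>0$ and $1\le r\le k$. Write $W_i$ for the $i$-th row of $W$ and $\|W\|_{1,2}=\sum_i\|W_i\|$. Sparse Reduced-Rank Regression (SRRR) is the problem

$$G_r^*:=\min_{W\in\mathbb R^{p,k}:\ \operatorname{rank}(W)\le r}G(W),\qquad G(W):=\frac12\|Y-XW\|_F^2+\lambda\|W\|_{1,2}.\tag{1}$$

Dubois et al. (2019) use the invariance of the penalty under right multiplication by orthogonal matrices to reduce Problem (1) to the minimization over $U\in\mathbb R^{p,r}$ of

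$$F^\lambda(U):=\frac12\|XU\|_F^2-\|Y^TXU\|_*+\lambda\|U\|_{1,2}=\min_{V^TV=I_r}G(UV^T)-G(0).$$

They prove that proximal gradient descent converges linearly near the global minima when $\lambda$ is small enough. This leads to a question that does not seem to have been considered: *for arbitrary data and arbitrary $\lambda$, how close to the optimal value can an efficient algorithm get?*

To state the answer, define the *gain* of $W$ over the null model and the optimal gain by

$$g(W):=1-\frac{G(W)}{G(0)},\qquad g_r^*:=1-\frac{G_r^*}{G(0)}=-\frac{\min F^\lambda}{G(0)}.$$

Let $x_1=0.6572\ldots$ be the real root of $2x^3+x^2=1$, let $\alpha_1:=x_1(3-2x_1)=1.1078\ldots$, and set

$$\psi_1(\gamma):=\begin{cases}0&\text{if }\gamma\le 1/16,\\ (2\gamma^{1/4}-1)^2&\text{if }1/16\le\gamma\le x_1^4,\\ 1-\alpha_1(1-\gamma)&\text{if }x_1^4\le\gamma\le1.\end{cases}$$

In this paper, we show in Corollary 4 that a feasible matrix with gain at least $\psi_1(g_r^*)-\varepsilon$ and objective value at most $(\alpha_1+\varepsilon)G_r^*$ can always be computed in polynomial time. The invariance of the penalty is again the key property. We then establish in Theorem 10 that improving on $\psi_1$ at any point is NP-hard, even for designs of bounded condition number. Both results are proved more generally for outputs of rank $qr$, where $q\ge1$ is a fixed integer. The optimal ratio is $1.0377\ldots$ for $q=2$, and it exceeds $1$ for every $q$.

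Section 2 reviews earlier work. Section 3 introduces the relaxation and the rounding algorithm, whose guarantees are given in Section 4. In Section 5, we encode Label Cover into SRRR and derive the matching lower bounds. Section 6 gives two examples with an orthogonal design. The proofs are in the appendices.

## 2 Related Work

Problem (1) was studied by Bunea et al. (2012) and Chen and Huang (2012), and related estimators by She (2017) and Ma et al. (2020). These papers provide statistical guarantees and alternating algorithms. The optimization results of Dubois et al. (2019) concern convergence to critical points and local rates. For the trace-norm penalty, McRae and Zhang (2026) obtain sharp landscape guarantees under restricted isometry conditions. We know of no previous approximation ratio or inapproximability result for Problem (1).

The relaxation that we use is not new. It replaces the squared Frobenius norm on matrices of rank at most $r$ by its convex envelope, the squared spectral $r$-support norm (Argyriou et al., 2012; McDonald et al., 2016). Larsson and Olsson (2016) and Grussler et al. (2018) use such envelopes for low-rank problems and give conditions under which they are exact. Bertsimas et al. (2023) derive the matrix perspective form for reduced-rank regression. Our contribution concerns the rounding of this relaxation and its optimality.

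Rounding has been analyzed for sparse regression (Pilanci et al., 2015; Yi and Li, 2026), for quadratic problems with orthogonality constraints (Cory-Wright and Pauphilet, 2025), and for penalized sparse PCA, where d'Aspremont et al. (2014) obtain a bound that depends on the optimal value. Like Pilanci et al. (2015), we read fractional variables as inclusion probabilities. We also use the classical quadratic upper bound on the group-Lasso norm (Bach et al., 2012). Describing approximability by a whole curve follows O'Donnell and Wu (2008), who did so for Max-Cut.

On the hardness side, Chan et al. (2016) give inapproximability results for sparse PCA. Our reduction is closer to those of Guruswami et al. (2016) and Briët et al. (2015), from which we take the idea of expressing Label Cover constraints as a linear subspace. Indexing by subsets of labels is in the spirit of Feige (1998), and padding a game with dummy questions goes back to Feige and Kilian (2000).

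## 3 Relaxation and algorithm

### 3.1 A convex relaxation of SRRR

Let $\mathcal P_r$ be the set of symmetric $P\in\mathbb R^{k,k}$ with $0\prec P\preceq I_k$ and $\operatorname{tr}P\le r$. Such a matrix stands in for the projector onto the row space of $W$. We define

$$\bar g(W,P):=\frac{2\langle Y,XW\rangle-\|XWP^{-1/2}\|_F^2-2\lambda\|W\|_{1,2}}{\|Y\|_F^2},\qquad \bar g_r:=\sup_{W\in\mathbb R^{p,k},\,P\in\mathcal P_r}\bar g(W,P).\tag{2}$$

In all statements about complexity, the data are rational.

**Lemma 1.** *The function $\bar g$ is concave and $g_r^*\le\bar g_r\le1$. A pair with $P\in\mathcal P_r$ and $\bar g(W,P)\ge\bar g_r-\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

This is standard, and a proof is recalled in Appendix A.1.

### 3.2 The approximation curve

Fix an integer $q\ge1$. The output will have rank at most $qr$, so Problem (1) itself corresponds to $q=1$. Let $x_q$ be the solution in $(0,1)$ of

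$$x^4(3-2x)=q(2x-1).\tag{3}$$

With $t_+:=\max(t,0)$, set $\alpha_q:=x_q(3-2x_q)$, $\gamma_q:=x_q^4/q$ and

$$\psi_q(\gamma):=\begin{cases}\big(2(q\gamma_+)^{1/4}-1\big)_+^2&\text{if }\gamma\le\gamma_q,\\ 1-\alpha_q(1-\gamma)&\text{if }\gamma_q\le\gamma\le1.\end{cases}$$

**Lemma 2.** *Equation (3) has a unique solution in $(0,1)$, and it lies in $(\frac12,\frac34)$. The function $\psi_q$ is convex, nondecreasing and continuously differentiable, and*

$$\psi_q(x^4/q)\le(2x-1)_+^2\qquad\text{for all }x\in[0,1],\tag{4}$$

*with equality for $x\le x_q$. Moreover, $\alpha_q>1$ and $\alpha_q-1\sim\frac1{16q}$ as $q\to\infty$.*

The proof, in Appendix A.2, also shows that for $q=1$ these definitions agree with those of Section 1.

### 3.3 Algorithm and complexity

The idea is simplest for $q=1$. Draw a projector $\Pi$ of rank at most $r$, diagonal in an eigenbasis of $P$ and with mean $P$. For $a>0$, the random matrix $\widetilde W=aWP^{-1/2}\Pi$ satisfies $\mathbb E[\widetilde W\widetilde W^T]=a^2WW^T$. The penalty is a concave function of $WW^T$, so its expectation is multiplied by at most $a$. Algorithm 1 caps this rescaling, tunes $a$, and replaces the random draw by a greedy choice.

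---

**Algorithm 1** Rounding of the relaxation

**Input:** data $X,Y,\lambda$, integers $r,q$, a pair $W\in\mathbb R^{p,k}$, $P\in\mathcal P_r$

1. Set $\gamma\leftarrow\bar g(W,P)$. If $\gamma\le\frac1{16q}$, return $0$. Otherwise set $a\leftarrow\psi_q'(\gamma)>0$.
2. Write $P=\sum_{j=1}^k\theta_jv_jv_j^T$ with $v_1,\dots,v_k$ orthonormal.
3. For each $j$, set
$$\rho_j\leftarrow\min(1,q\theta_j),\qquad t_j\leftarrow\min\Big(\frac a{\sqrt{\rho_j}},\frac1{\theta_j}\Big),\qquad u_j\leftarrow t_jWv_j,$$
$$c_j\leftarrow2\langle Yv_j,Xu_j\rangle-\|Xu_j\|^2-\frac\lambda a\sum_{i:\,W_i\ne0}\frac{(u_j)_i^2}{\|W_i\|}.$$
4. Let $S$ index the $qr$ largest positive scores $c_j$, or all positive scores if there are fewer.

**Output:** $\widehat W=\sum_{j\in S}u_jv_j^T$

---

Given $X^TX$, $X^TY$ and $\|Y\|_F$, the rounding requires one eigendecomposition of size $k$ and $O(pk^2+p^2k)$ further operations.

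## 4 Global approximation results

A factor $2$ is easy to obtain. Let $W^*$ solve Problem (1) and let $\Pi$ project onto $r$ leading right singular vectors of $Y$. By the Eckart–Young theorem,

$$G(W^*\Pi)\le G(W^*)+\tfrac12\|Y(I-\Pi)\|_F^2\le2G_r^*,$$

and minimizing $G$ subject to $W=W\Pi$ is a convex problem. Algorithm 1 gives a much stronger guarantee, which is proved in Appendix B.

**Theorem 3.** *For every $W\in\mathbb R^{p,k}$ and $P\in\mathcal P_r$, the output of Algorithm 1 has rank at most $qr$ and satisfies*

$$g(\widehat W)\ge\psi_q\big(\bar g(W,P)\big).$$

**Corollary 4.** *For any $X,Y,\lambda,r$ and $\varepsilon>0$, one can compute deterministically, in time polynomial in the input size and $\log(1/\varepsilon)$, a matrix $\widehat W$ of rank at most $qr$ such that*

$$g(\widehat W)\ge\psi_q(g_r^*)-\varepsilon\qquad\text{and}\qquad G(\widehat W)\le(\alpha_q+\varepsilon)\,G_r^*.$$

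For $q=1$, let $U$ have columns $(u_j)_{j\in S}$, completed by zero columns. Then $F^\lambda(U)\le G(\widehat W)-G(0)$. The proximal gradient algorithm of Dubois et al. (2019) never increases $F^\lambda$. When it is started from $U$, all its iterates therefore inherit these guarantees, whatever the value of $\lambda$.

## 5 Hardness analysis

We now show that Corollary 4 is optimal. We first build a problem in which the penalty is a sum of Frobenius norms of blocks. In this problem, fitting a fraction $\theta$ of the tasks is cheap if a Label Cover instance is satisfiable. If the instance has small value, any fit of the same norm costs about $\theta^{-1/2}$ times more. We then express the block norms as sums of row norms to obtain an instance of Problem (1). The proofs are in Appendix C.

### 5.1 Label Cover on mixing graphs

A *Label Cover instance* consists of a biregular bipartite multigraph $(A,B,E)$, label sets $\Gamma$ and $\Sigma$, and a map $\pi_e:\Gamma\to\Sigma$ for each edge $e$. We denote the endpoints of $e$ by $u_e\in A$ and $v_e\in B$. A labeling $(\ell_u)\in\Gamma^A$, $(\sigma_v)\in\Sigma^B$ satisfies $e$ if $\pi_e(\ell_{u_e})=\sigma_{v_e}$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

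The instance is *$\delta$-mixing* if, for a uniform edge $e$ and every $\phi:A\to\mathbb R$,

$$\operatorname{Var}\big(\mathbb E[\phi(u_e)\mid v_e]\big)\le\delta\operatorname{Var}\big(\phi(u_e)\big).$$

**Lemma 5.** *For every $\delta\in(0,1)$, there are finite sets $\Gamma,\Sigma$ for which it is NP-hard to distinguish $\delta$-mixing instances of value $1$ from $\delta$-mixing instances of value at most $\delta$.*

This follows from the PCP theorem and parallel repetition by a standard argument, given in Appendix C.1.

### 5.2 A key encoding with blocks

Fix rational numbers $x\in[\frac12,1)$ and $\varepsilon\in(0,\frac19]$, and set

$$\theta:=x^2/q,\qquad\delta:=\theta\varepsilon^7,\qquad J:=\lceil2/\varepsilon^2\rceil.$$

Take an instance from Lemma 5 and let $D$ be the degree of the vertices of $B$.

Choose a list of subsets of $\Sigma$, with repetitions, such that a uniform element of the list contains each label independently with probability $\theta$. Since $\theta$ is rational, there is such a list of constant length. A *task* is a pair $\tau=(v,T)$, where $v\in B$ and $T$ is an entry of the list. Let $k$ be the number of tasks.

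An *incidence* of $u\in A$ is a pair $(\tau,e)$, where $\tau=(v,T)$ is a task and $e$ is an edge between $u$ and $v$. Every $u$ has the same number $N$ of incidences, and

$$N|A|=kD.\tag{5}$$

Both $\theta k$ and $\theta N$ are integers. By repeating the whole list a polynomial number of times, we ensure that

$$\theta N\text{ is a perfect square}\qquad\text{and}\qquad\varepsilon k\ge J|A||\Gamma|+q.\tag{6}$$

Consider a family $C=(C_{u\ell})_{u\in A,\ell\in\Gamma}$ of blocks $C_{u\ell}\in\mathbb R^{N,d}$, whose rows are indexed by the incidences of $u$. We call $C$ *consistent* if, for every task $\tau=(v,T)$, the row vector

$$Z_\tau:=\sum_{\ell:\ \pi_e(\ell)\in T}C_{u_e\ell}(\tau,e)\tag{7}$$

is the same for all edges $e$ at $v$. The *fit* of $C$ is then the matrix $Z\in\mathbb R^{k,d}$ with rows $Z_\tau$, and the *mass* of $C$ is

$$m(C):=\frac1{|A|\sqrt N}\sum_{u,\ell}\|C_{u\ell}\|_F.$$

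A satisfying labeling yields a consistent family whose fit has $\theta k$ nonzero rows and whose mass is exactly $\|Z\|_F/\sqrt k$ (see Appendix C.4). The next lemma is the core of the reduction.

**Lemma 6.** *Assume that the instance has value at most $\delta$, and let $C$ be consistent with fit $Z$. Then one can set at most $3\varepsilon k$ rows of $Z$ to zero so that the resulting matrix $Z'$ satisfies*

$$\sqrt\theta\,m(C)\ge(1-2\varepsilon)\frac{\|Z'\|_F}{\sqrt k}.$$

### 5.3 From blocks to rows

Let $\Xi\in\{-1,1\}^{M,N}$ be such that the entries of a uniformly chosen row $\xi^T$ are unbiased and 4-wise independent. Such a matrix can be constructed in time polynomial in $N$ (Alon et al., 1986). It satisfies $\Xi^T\Xi=MI_N$, so $M\ge N$.

Multiplication by $\Xi$ turns a Frobenius norm into a group-Lasso norm, up to a few singular directions.

**Lemma 7.** *For every $H\in\mathbb R^{N,k}$,*

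$$\frac1M\|\Xi H\|_{1,2}\le\|H\|_F\qquad\text{and}\qquad\mathbb E\big(\|\xi^TH\|-\|H\|_F\big)^2\le2\|H\|_{\rm op}^2.\tag{8}$$

*If an orthogonal projector $Q$ vanishes on $J$ leading right singular vectors of $H$, then*

$$\frac1M\|\Xi H\|_{1,2}\ge(1-\varepsilon)\|HQ\|_F.\tag{9}$$

Let $p:=M|A||\Gamma|$. Let $\mathcal L\subset\mathbb R^p$ be the subspace of stacked vectors $(\Xi c_{u\ell})_{u,\ell}$, where $c$ ranges over the consistent families with $d=1$, and let $\Pi$ be the orthogonal projector onto $\mathcal L$. Define $X_0\in\mathbb R^{k,p}$ to map $(\Xi c_{u\ell})_{u,\ell}$ to the fit of $c$ and to vanish on $\mathcal L^\perp$.

With $\omega:=\lceil\sqrt{DM}\rceil$, $\Lambda:=2|\Gamma|/(\varepsilon\omega)$ and $\zeta:=\varepsilon/\omega$, our SRRR instance is

$$X:=\begin{bmatrix}X_0\\ \Lambda(I_p-\Pi)\\ \zeta I_p\end{bmatrix},\qquad Y:=\begin{bmatrix}I_k\\0\\0\end{bmatrix},\qquad\lambda:=\frac{(1-x)\sqrt{\theta N}}{DM},\qquad r:=\theta k.\tag{10}$$

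These data are rational and computable in polynomial time.

### 5.4 Proving that the curve is optimal

**Proposition 8.** *For the instance (10), the eigenvalues of $X^TX$ lie in $[\zeta^2,\zeta^2+\Lambda^2]$, so its condition number is at most $1+4|\Gamma|^2/\varepsilon^4$. Moreover:*

1. *if the Label Cover instance has value $1$, then $g_r^*\ge x^4/q-\varepsilon$;*
2. *if it has value at most $\delta$, then $g^*_{q(r+1)}\le(2x-1)^2+12\varepsilon$.*

This matches the curved part of $\psi_q$. To reach the linear part, we add one task that can be fitted at almost no cost.

**Lemma 9.** *Let $c\ge\|Y\|_{\rm op}$, and let $\widetilde G$ be the objective for the data $\operatorname{diag}(X,\Lambda)$ and $\operatorname{diag}(Y,c)$ with the same $\lambda$. For every $j\ge0$,*

$$G_j^*\le\widetilde G_{j+1}^*\le G_j^*+\lambda c/\Lambda.$$

Combining these two statements gives the main result of this section.

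**Theorem 10.** *Fix an integer $q\ge1$, $\gamma\in(0,1)$ and $\varepsilon_0>0$. It is NP-hard to distinguish instances of SRRR with*

$$g_r^*\ge\gamma\qquad\text{from those with}\qquad g_{qr}^*\le\psi_q(\gamma)+\varepsilon_0.$$

*This holds even when $X^TX$ is invertible and its condition number is bounded by a constant depending only on $q,\gamma,\varepsilon_0$.*

**Corollary 11.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $q\ge1$ and $\varepsilon_0>0$.*

1. *No polynomial-time algorithm always returns a matrix of rank at most $qr$ with $G(W)\le(\alpha_q-\varepsilon_0)G_r^*$.*
2. *No polynomial-time algorithm always returns a matrix of rank at most $r$ and gain at least $\varepsilon_0$ on the instances with $g_r^*\ge1/16$.*

The first statement, with $\alpha_q>1$, shows that no constant multiple of the rank allows an efficient algorithm to match the value $G_r^*$. The second shows that $F^\lambda$, which differs from $G$ by a shift, admits no constant-factor approximation at all.

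## 6 Examples with an orthogonal design

Local optimality alone gives no approximation guarantee. Take $X=I_2$, $Y=\operatorname{diag}(c,2)$ with $c>2$, and $\lambda=r=1$. Then

$$F^\lambda(u)=\tfrac12\|u\|^2-\sqrt{c^2u_1^2+4u_2^2}+|u_1|+|u_2|.$$

Near $(0,1)$, this equals $-\frac12+\frac12(u_2-1)^2+|u_1|+O(u_1^2)$, so $(0,1)$ is a strict local minimum. The corresponding value of $G$ is $(c^2+3)/2$, whereas $W=\operatorname{diag}(c-1,0)$ has value $c+3/2$. The ratio is unbounded as $c$ grows.

The second example, proved in Appendix D, shows that the worst gap of the relaxation already occurs for an orthogonal design.

**Proposition 12.** *Let $x\in[\frac12,1)$ be such that $r:=x^2k/q$ is an integer. Let $Y\in\{-1,1\}^{M,k}$ be a 4-wise independent sign matrix as in Section 5.3, $X=I_M$ and $\lambda=(1-x)\sqrt k$. Then*

$$\bar g_r\ge x^4/q\qquad\text{and}\qquad g^*_{qr}\le\big(2x-1+\sqrt{2/k}\big)^2.$$

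This explains the number $1/16$. For $q=1$ and $x=\frac12$, a subspace of dimension $k/4$ captures about half the length of a typical row of $Y$, and soft-thresholding removes this half. The relaxation behaves as if the subspace contained a quarter of the rows entirely. Each of these rows would keep a quarter of its squared length after thresholding.

## Conclusion

The best approximation ratio achievable in polynomial time for SRRR is $1.1078\ldots$, unless $\mathrm P=\mathrm{NP}$. One convex relaxation and one eigendecomposition suffice to approach it. The same procedure is optimal for every value of the optimal gain and every integer multiple of the rank.

These are worst-case results, and we have not evaluated the algorithm numerically. The rank of our hard instances grows with their size, and their condition number grows as the hardness factor approaches $\alpha_q$. It would be interesting to determine the optimal ratio for a given condition number, starting with $X^TX=I_p$, and to attain $\alpha_1$ with a method that only stores thin matrices.

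## A Proofs for Section 3

### A.1 Proof of Lemma 1

Concavity follows from the joint convexity of $(z,P)\mapsto z^TP^{-1}z$. Since $P^{-1}\succeq I$, we have $\bar g(W,P)\le g(W)\le1$.

Let $W^*$ solve Problem (1) and let $\Pi$ project onto its row space. For $t\in(0,\frac12]$, the matrix $P=(1-t)\Pi+tI/k$ is in $\mathcal P_r$ and satisfies $\Pi P^{-1}\Pi\preceq\Pi/(1-t)$. Hence $\bar g((1-t)W^*,P)\ge(1-t)g_r^*$, which gives $\bar g_r\ge g_r^*\ge0$.

Every pair with $\bar g(W,P)\ge0$ has $\|W\|_F\le\|W\|_{1,2}\le G(0)/\lambda$. Averaging it with $(0,I/k)$, with weights $1-t$ and $t$, decreases $\bar g$ by at most $t$. Up to an error $t$, we may therefore maximize over the convex body

$$\|W\|_F\le G(0)/\lambda,\qquad(t/k)I\preceq P\preceq I,\qquad\operatorname{tr}P\le r.$$

This body contains a ball centered at $(0,\frac3{4k}I)$. The radius of this ball, the diameter of the body and a Lipschitz constant of $\bar g$ on it have polynomial bit size. The ellipsoid method thus maximizes $\bar g$ to accuracy $t$ in time polynomial in the input size and $\log(1/t)$ (Grötschel et al., 1988). ∎

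### A.2 Proof of Lemma 2

Let $h(x):=x^4(3-2x)-q(2x-1)$, which is positive on $[0,\frac12]$. On $[\frac12,\frac34]$,

$$h'(x)=12x^3-10x^4-2q\le\tfrac{243}{128}-2<0.$$

On $[\frac34,1)$,

$$h(x)\le x^4(3-2x)-(2x-1)=-(1-x)^2(2x^3+x^2-1)<0.$$

So $h$ has a unique zero $x_q$ in $(0,1)$, and $x_q\in(\frac12,\frac34)$. The factorization shows that $2x_1^3+x_1^2=1$.

The derivative of $R(x):=4x(1-x)/(1-x^4/q)$ has the sign of $h(x)$. Thus $R$ attains its maximum over $[0,1)$ at $x_q$, and Equation (3) gives $R(x_q)=\alpha_q$. In other words,

$$1-\alpha_q(1-x^4/q)\le(2x-1)^2\qquad\text{on }[0,1],$$

with equality at $x_q$. This proves (4) and the continuity of $\psi_q$.

For $0<x<x_q$, we have $\psi_q'(x^4/q)=q(2x-1)_+/x^3$. This expression is continuous, nonnegative and nondecreasing for $x\le\frac34$, and by (3) it equals $\alpha_q$ at $x_q$. Hence $\psi_q$ is convex, nondecreasing and continuously differentiable.

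Finally, $\alpha_q-1=(1-x_q)(2x_q-1)>0$. Equation (3) gives $x_q\to\frac12$ and $q(2x_q-1)\to\frac18$, from which the asymptotic formula follows. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

The rank bound is clear. If $\gamma\le\frac1{16q}$, then $g(0)=0=\psi_q(\gamma)$. Otherwise let $b:=a\gamma-\psi_q(\gamma)$. The tangent $\gamma'\mapsto a\gamma'-b$ lies below $\psi_q$, so Lemma 2 gives

$$b\ge a-1\qquad\text{and}\qquad b\ge ax^4/q-(2x-1)_+^2\quad\text{for all }x\in[0,1].\tag{11}$$

In particular, $b\ge0$.

**One direction at a time.** Let $y_j:=Yv_j$ and $z_j:=XWv_j$. We claim that

$$\Delta_j:=a\Big(2\langle y_j,z_j\rangle-\frac{\|z_j\|^2}{\theta_j}\Big)-\rho_j\Big(2t_j\langle y_j,z_j\rangle-t_j^2\|z_j\|^2\Big)\le b\|y_j\|^2.\tag{12}$$

We drop the index $j$ and note that $0<\theta\le\rho\le1$.

Suppose first that $a\theta\ge\sqrt\rho$. Then $t=1/\theta$ and $0\le a\theta-\rho\le(a-1)\theta\le a-1$. Therefore

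$$\Delta=(a\theta-\rho)\big(2\langle y,z/\theta\rangle-\|z/\theta\|^2\big)\le(a-1)\|y\|^2\le b\|y\|^2.$$

Suppose now that $a\theta<\sqrt\rho$. Then $t=a/\sqrt\rho$ and $a\theta<1$. Maximizing over $z$ gives

$$\Delta=2a(1-\sqrt\rho)\langle y,z\rangle-\frac a\theta(1-a\theta)\|z\|^2\le\frac{a\theta(1-\sqrt\rho)^2}{1-a\theta}\|y\|^2.$$

If $\rho=1$, the right-hand side vanishes. Otherwise $\rho=q\theta$, and we set

$$s:=\frac{1-\sqrt\rho}{1-a\theta}\in(0,1),\qquad x:=\big(s\sqrt\rho\big)^{1/2}\in(0,1).$$

Then $\theta s^2=x^4/q$. Also $a\theta s=\sqrt\rho+s-1$, which is nonnegative and at least $2x-1$ by the inequality of arithmetic and geometric means. By (11),

$$\frac{a\theta(1-\sqrt\rho)^2}{1-a\theta}=a\theta s^2-(a\theta s)^2\le\frac{ax^4}q-(2x-1)_+^2\le b.$$

This proves (12).

**Selection.** Since the $v_j$ are orthonormal, $\|\widehat W_i\|^2=\sum_{j\in S}(u_j)_i^2$. If $W_i=0$, then $\widehat W_i=0$. Otherwise,

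$$2\|\widehat W_i\|\le\frac{\|\widehat W_i\|^2}{a\|W_i\|}+a\|W_i\|.$$

It follows that

$$\|Y\|_F^2\,g(\widehat W)\ge\sum_{j\in S}c_j-a\lambda\|W\|_{1,2}\ge\sum_{j=1}^k\rho_jc_j-a\lambda\|W\|_{1,2},\tag{13}$$

where the second inequality uses $0\le\rho_j\le1$, $\sum_j\rho_j\le qr$ and the choice of $S$.

Since $\rho_jt_j^2\le a^2$, we have $\sum_j\rho_j(u_j)_i^2\le a^2\|W_i\|^2$. Together with the sum of (12) over $j$, this yields

$$\sum_j\rho_jc_j\ge a\big(2\langle Y,XW\rangle-\|XWP^{-1/2}\|_F^2\big)-b\|Y\|_F^2-a\lambda\|W\|_{1,2}.$$

Substituting in (13), we obtain $g(\widehat W)\ge a\gamma-b=\psi_q(\gamma)$. ∎

### B.2 Proof of Corollary 4

The function $\psi_q$ is nondecreasing and $\alpha_q$-Lipschitz. Lemma 1 and Theorem 3 therefore give $g(\widehat W)\ge\psi_q(g_r^*)-\varepsilon'$ for any prescribed $\varepsilon'>0$.

Finite precision does not affect this conclusion. The matrix $P$ from Appendix A.1 satisfies $P\succeq(t/k)I$. We may therefore replace it by a sufficiently close element of $\mathcal P_r$ whose eigendecomposition is known, with a negligible change in $\bar g$. The vectors $u_j,v_j$ and the scores are then computed to polynomially many bits. An error $\eta$ on each score changes the sum selected in (13) by at most $2k\eta$. The rank bound remains exact because the output is a sum of at most $qr$ matrices of rank one.

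By convexity, $\psi_q(\gamma)\ge1-\alpha_q(1-\gamma)$ for all $\gamma\le 1$, so

$$G(\widehat W)\le\alpha_qG_r^*+\varepsilon'G(0).$$

The case $X=0$ is trivial. Otherwise, distinguishing whether or not $\|XW\|_F\le\frac12\|Y\|_F$ shows that

$$G_r^*\ge\min\Big(\frac{\|Y\|_F^2}8,\frac{\lambda\|Y\|_F}{2\|X\|_F}\Big).$$

We can thus choose $\varepsilon'\le\varepsilon G_r^*/G(0)$ with $\log(1/\varepsilon')$ polynomial in the input size and $\log(1/\varepsilon)$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5

We use two known results.

**Fact 13** (Feige, 1998). *There is $\beta_0>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\beta_0$ of the clauses. This holds even if each clause has three distinct variables and each variable occurs in exactly five clauses.*

**Fact 14** (Raz, 1998). *If a two-prover one-round game has value at most $1-\beta$ with $\beta>0$, then its $t$-fold parallel repetition has value at most $c^t$. Here $c<1$ depends only on $\beta$ and on the sizes of the answer sets.*

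Given a formula as in Fact 13, let $A_0$ be its set of clauses and $B_0$ its set of variables. A clause is labeled by one of its seven satisfying assignments and a variable by a truth value. Each clause is joined to its three variables by edges that check agreement. The value is $1$ if the formula is satisfiable and at most $1-\beta_0/3$ in the other case.

Let $h:=\lceil1/\delta\rceil$. Replace every edge by $|A_0|$ parallel copies. Add $(h-1)|B_0|$ dummy vertices to $B_0$, and join each of them to every clause by five parallel edges, all carrying the same constant map. The new multigraph is biregular, and its value is either $1$ or at most $1-\beta_0/(3h)$.

Let $\mathsf T$ be the operator $\phi\mapsto\mathbb E[\phi(u_e)\mid v_e]$ between the $L^2$ spaces of the uniform probability measures. It preserves constants and means. If $\phi$ has mean zero, then $\mathsf T\phi$ vanishes on the dummy vertices. Jensen's inequality on the remaining fraction $1/h$ of the vertices gives $\|\mathsf T\phi\|^2\le\|\phi\|^2/h$. So all singular values of $\mathsf T$, except the one associated with constants, are at most $\sqrt\delta$.

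Now take the $t$-fold product, whose vertices, edges and labels are $t$-tuples. It is biregular, and its operator is $\mathsf T^{\otimes t}$, so it is $\delta$-mixing. Value $1$ is preserved. Parallel edges carry identical maps, so the product is the parallel repetition of a game. By Fact 14, a constant $t$ brings the value in the other case down to at most $\delta$. ∎

### C.2 Proof of Lemma 6

If $m(C)=0$, then $Z=0$. Otherwise we rescale so that $m(C)=1$. Let

$$\eta_{u\ell}:=\|C_{u\ell}\|_F/\sqrt N,\qquad m_u:=\sum_\ell\eta_{u\ell},$$

so that the average of $m_u$ over $A$ is $1$. Set $K:=\varepsilon^{-2}$ and call $u$ *light* if $m_u\le K$. We write $\mathbb E_{e|v}$ for the average over the edges at $v$. For $v\in B$, $\sigma\in\Sigma$ and $\tau=(v,T)$, define

$$f_v:=\mathbb E_{e|v}\big[\mathbf 1_{u_e\text{ light}}\big],\qquad\mu_v(\sigma):=\mathbb E_{e|v}\Big[\mathbf 1_{u_e\text{ light}}\sum_{\ell:\,\pi_e(\ell)=\sigma}\eta_{u_e\ell}\Big],\qquad h_\tau:=\sum_{\sigma\in T}\mu_v(\sigma).$$

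**Step 1: a bound on each row of the fit.** For each incidence, let

$$\mathcal E_{\tau,e}:=\sum_{\ell:\,\eta_{u_e\ell}>0}\frac{\|C_{u_e\ell}(\tau,e)\|^2}{\eta_{u_e\ell}},\qquad\text{and set}\quad\mathcal E_\tau:=\mathbb E_{e|v}[\mathcal E_{\tau,e}].$$

By (5),

$$\sum_\tau\mathcal E_\tau=\frac1D\sum_{u,\ell}N\eta_{u\ell}=\frac{N|A|}D=k.\tag{14}$$

Equation (7) and the Cauchy–Schwarz inequality give, for every edge $e$ at $v$,

$$\|Z_\tau\|\le\Big(\sum_{\ell:\,\pi_e(\ell)\in T}\eta_{u_e\ell}\Big)^{1/2}\mathcal E_{\tau,e}^{1/2}.$$

We multiply by $\mathbf 1_{u_e\text{ light}}$, average over $e$ and apply Cauchy–Schwarz again to obtain

$$f_v^2\,\|Z_\tau\|^2\le h_\tau\,\mathcal E_\tau.\tag{15}$$

**Step 2: the weights $\mu_v$ are spread out.** Label each light $u$ at random, choosing $\ell$ with probability at least $\eta_{u\ell}/K$. This is possible since $m_u\le K$. Label the other vertices of $A$ arbitrarily, and label each $v$ by a maximizer of $\mu_v$. The expected fraction of satisfied edges is at least $\mathbb E_v[\max_\sigma\mu_v(\sigma)]/K$. Since the value is at most $\delta$,

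$$\mathbb E_v\big[\max_\sigma\mu_v(\sigma)\big]\le K\delta.\tag{16}$$

**Step 3: $h_\tau$ is concentrated.** Let $\phi(u):=m_u\mathbf 1_{u\text{ light}}\in[0,K]$, so that $\sum_\sigma\mu_v(\sigma)=\mathbb E_{e|v}[\phi(u_e)]\le K$. For a uniform task, $\mathbb E[h_\tau\mid v]=\theta\,\mathbb E_{e|v}[\phi(u_e)]$. Hence $\mathbb E[h_\tau]\le\theta$, and the mixing property gives

$$\operatorname{Var}\big(\mathbb E[h_\tau\mid v]\big)\le\theta^2\delta K^2.$$

The labels belong to $T$ independently, so

$$\operatorname{Var}(h_\tau\mid v)=\theta(1-\theta)\sum_\sigma\mu_v(\sigma)^2\le\theta K\max_\sigma\mu_v(\sigma).$$

With (16), the law of total variance yields $\operatorname{Var}(h_\tau)\le2\theta\delta K^2=2\theta^2\varepsilon^3$. By Chebyshev's inequality, at most $2\varepsilon k$ tasks have $h_\tau>(1+\varepsilon)\theta$.

**Step 4: conclusion.** By Markov's inequality, a fraction at most $\varepsilon^2$ of $A$ is not light, so $\mathbb E_v[1-f_v]\le\varepsilon^2$. By Markov's inequality again, at most $\varepsilon k$ tasks have $f_v<1-\varepsilon$.

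Set to zero the rows of $Z$ indexed by these tasks and by the exceptional tasks of Step 3. Summing (15) over the other tasks and using (14), we get

$$\|Z'\|_F^2\le\frac{(1+\varepsilon)\theta}{(1-\varepsilon)^2}\,k\le\frac{\theta k}{(1-2\varepsilon)^2}.\qquad∎$$

### C.3 Proof of Lemma 7

We may assume $H\neq 0$. We have $\frac1M\|\Xi H\|_{1,2}=\mathbb E\|\xi^TH\|$ and $\mathbb E\|\xi^TH\|^2=\|H\|_F^2$, which gives the first inequality in (8). By 4-wise independence,

$$\operatorname{Var}\big(\|\xi^TH\|^2\big)=2\sum_{i\ne j}(HH^T)_{ij}^2\le2\|H\|_{\rm op}^2\|H\|_F^2.$$

The second inequality follows because $|s-t|\le|s^2-t^2|/t$ for $s\ge0$ and $t>0$.

For (9), let $H'$ be obtained from $H$ by lowering its $J$ leading singular values to the $J$-th one, with singular values beyond the rank taken to be zero. Then

$$H'H'^T\preceq HH^T,\qquad H'Q=HQ,\qquad\|H'\|_{\rm op}\le\|H'\|_F/\sqrt J.$$

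Applying (8) to $H'$ and using $J\ge2/\varepsilon^2$,

$$\mathbb E\|\xi^TH\|\ge\mathbb E\|\xi^TH'\|\ge\|H'\|_F-\sqrt2\,\|H'\|_{\rm op}\ge(1-\varepsilon)\|H'\|_F\ge(1-\varepsilon)\|HQ\|_F.\qquad∎$$

### C.4 Proof of Proposition 8

We have $G(0)=k/2$. Since $DM\le\omega^2\le4DM$, we also have $\Lambda^2\ge|\Gamma|/(\varepsilon DM)$. From (5) and (10), for every family $C$,

$$\lambda M\sum_{u,\ell}\|C_{u\ell}\|_F=k(1-x)\sqrt\theta\,m(C),\qquad\lambda^2p=\frac{(1-x)^2\theta k|\Gamma|}{DM}\le\varepsilon k\Lambda^2.\tag{17}$$

**Conditioning.** Let $w=(\Xi c_{u\ell})_{u,\ell}\in\mathcal L$. Applying Cauchy–Schwarz to (7) and summing over all incidences gives

$$D\|X_0w\|^2\le|\Gamma|\sum_{u,\ell}\|c_{u\ell}\|^2=|\Gamma|\,\|w\|^2/M.$$

Thus $0\preceq X_0^TX_0\preceq\Lambda^2\Pi$. The claim follows from $X^TX=X_0^TX_0+\Lambda^2(I-\Pi)+\zeta^2I$.

**Instances of value 1.** Let $(\ell_u),(\sigma_v)$ satisfy all edges. Call a task $\tau=(v,T)$ *active* if $\sigma_v\in T$. Exactly $\theta k=r$ tasks are active, and each $u$ has exactly $\theta N$ incidences with an active task. With $(\mathbf e_\tau)$ the canonical basis of $\mathbb R^k$, set

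$$C_{u\ell}(\tau,e):=\begin{cases}x\,\mathbf e_\tau^T&\text{if }\ell=\ell_u\text{ and }\tau\text{ is active},\\0&\text{otherwise}.\end{cases}$$

Because $\pi_e(\ell_{u_e})=\sigma_{v_e}$, this family is consistent. Its fit is diagonal, with entry $x$ on active tasks and $0$ elsewhere, and its mass is $x\sqrt\theta$.

The stacked matrix $W:=(\Xi C_{u\ell})_{u,\ell}$ has $r$ nonzero columns, all in $\mathcal L$. Moreover $\|W\|_F^2=x^2\theta kDM$, so $\zeta^2\|W\|_F^2\le\varepsilon k$. By (8) and (17),

$$g(W)\ge\theta(2x-x^2)-2(1-x)\theta x-\varepsilon=\theta x^2-\varepsilon=x^4/q-\varepsilon.$$

**Instances of value at most $\delta$.** Let $W$ have rank at most $q(r+1)=x^2k+q$. By (6) and $x\ge\frac12$, this is at most $(x+\varepsilon)^2k$.

Write $\Pi W=(\Xi C_{u\ell})_{u,\ell}$, where $C$ is consistent with fit $Z=X_0W$, and let $t:=\|(I-\Pi)W\|_F$. Since $\|W\|_{1,2}\ge\|\Pi W\|_{1,2}-\sqrt p\,t$ and $\Lambda^2t^2-2\lambda\sqrt p\,t\ge-\lambda^2p/\Lambda^2$, Equation (17) gives

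$$2G(W)\ge\|I-Z\|_F^2+2\lambda\|\Pi W\|_{1,2}-\varepsilon k.\tag{18}$$

Take $J$ leading right singular vectors of each block $C_{u\ell}$, and let $Q$ project onto the orthogonal complement of all these vectors. By (6), $\operatorname{rank}(I-Q)\le\varepsilon k$. The family $CQ:=(C_{u\ell}Q)$ is consistent with fit $ZQ$. Let $Z'$ be the matrix that Lemma 6 associates with $CQ$, and let $s:=\|Z'\|_F/\sqrt k$. By (9), (17) and Lemma 6,

$$\lambda\|\Pi W\|_{1,2}\ge(1-\varepsilon)\,k(1-x)\sqrt\theta\,m(CQ)\ge(1-3\varepsilon)\,k(1-x)\,s.\tag{19}$$

For the loss,

$$\|I-Z\|_F^2\ge\|Q-ZQ\|_F^2=\|I-ZQ\|_F^2-\operatorname{rank}(I-Q)\ge\|I-Z'\|_F^2-4\varepsilon k,$$

because each of the at most $3\varepsilon k$ rows set to zero contributes exactly $1$ to $\|I-Z'\|_F^2$. Since $\operatorname{rank}(Z')\le\operatorname{rank}(W)$, we also have

$$\operatorname{tr}Z'\le\sqrt{\operatorname{rank}(Z')}\,\|Z'\|_F\le(x+\varepsilon)ks.$$

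Hence

$$\|I-Z\|_F^2\ge k\big(1-2(x+\varepsilon)s+s^2-4\varepsilon\big).\tag{20}$$

Combining (18), (19) and (20), and using $\varepsilon\le\frac19$,

$$g(W)\le5\varepsilon+2s\big[x+\varepsilon-(1-3\varepsilon)(1-x)\big]-s^2\le5\varepsilon+(2x-1+3\varepsilon)^2\le(2x-1)^2+12\varepsilon.\qquad∎$$

### C.5 Proof of Lemma 9

The upper bound is obtained with $\operatorname{diag}(W,c/\Lambda)$, where $W$ attains $G_j^*$.

For the lower bound, let $\widetilde W$ have rank at most $j+1$. If $\widetilde W=0$, then $\widetilde G(\widetilde W)\ge G(0)\ge G_j^*$. Otherwise, the row space of $\widetilde W$ contains a subspace of codimension one on which the last coordinate vanishes. Let $v$ be a unit vector of the row space orthogonal to this subspace, and let $R:=I-vv^T$. Then $\widetilde WR$ has rank at most $j$ and its last column is zero.

Write $\widetilde X,\widetilde Y$ for the enlarged data, and note that $\|\widetilde Y\|_{\rm op}=c$. We have

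$$2\widetilde G(\widetilde W)\ge\|(\widetilde Y-\widetilde X\widetilde W)R\|_F^2+2\lambda\|\widetilde WR\|_{1,2}=2\widetilde G(\widetilde WR)-\|\widetilde Yv\|^2\ge2\widetilde G(\widetilde WR)-c^2.$$

Let $W$ be the upper left $p\times k$ block of $\widetilde WR$. Since the last column of $\widetilde WR$ is zero, $2\widetilde G(\widetilde WR)\ge c^2+2G(W)\ge c^2+2G_j^*$. ∎

### C.6 Proofs of Theorem 10 and Corollary 11

Since $\psi_q$ is continuous, it suffices to obtain, for each $\gamma'\in(0,1)$, a hard gap whose two thresholds are arbitrarily close to $\gamma'$ and $\psi_q(\gamma')$. The theorem then follows by taking $\gamma'$ slightly larger than $\gamma$.

If $\frac1{16q}\le\gamma'\le\gamma_q$, we apply Lemma 5 and Proposition 8 with $\varepsilon$ small and a rational $x\ge\frac12$ close to $(q\gamma')^{1/4}$. If $\gamma'<\frac1{16q}$, then $\psi_q(\gamma')=0$ and the gap obtained with $x=\frac12$ is stronger than needed.

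If $\gamma'>\gamma_q$, choose rationals $x$ close to $x_q$ and $t\in(0,1)$ close to $(1-\gamma')/(1-\gamma_q)$. Apply Lemma 9 to the instance (10) with $c:=\lceil\sqrt{k(1/t-1)}\rceil\ge1$, and prescribe the rank $r+1$.

The ratio $t_k:=G(0)/\widetilde G(0)=k/(k+c^2)$ tends to $t$ as $k\to\infty$, and $k\ge1/\varepsilon$ by (6). Since $p\ge N|A|\ge k$, Equation (17) gives $\lambda\le\Lambda$, so

$$\frac{\lambda c/\Lambda}{\widetilde G(0)}\le\frac{2c}{k+c^2}\le\frac1{\sqrt k}.$$

In the two cases of Proposition 8, the gains of the enlarged instance therefore satisfy, respectively,

$$\widetilde g^{\,*}_{r+1}\ge1-t_k\Big(1-\frac{x^4}q+\varepsilon\Big)-\frac1{\sqrt k}\qquad\text{and}\qquad\widetilde g^{\,*}_{q(r+1)}\le1-t_k\big(1-(2x-1)^2-12\varepsilon\big).$$

Since $1-(2x_q-1)^2=\alpha_q(1-\gamma_q)$, these bounds can be made arbitrarily close to $\gamma'$ and $1-\alpha_q(1-\gamma')=\psi_q(\gamma')$. The enlarged Gram matrix has the one additional eigenvalue $\Lambda^2\in[\zeta^2,\zeta^2+\Lambda^2]$, so the bound on the condition number is unchanged. This bound is a constant because $\Gamma$ depends only on $\delta$. Theorem 10 follows.

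For the first statement of Corollary 11, apply the theorem at $\gamma=\gamma_q$, where $(1-\psi_q(\gamma))/(1-\gamma)=\alpha_q$, with a sufficiently small error. For the second, apply it with $q=1$, $\gamma=1/16$ and error $\varepsilon_0/2$. In both cases, evaluating the objective at the output of the algorithm would distinguish the two kinds of instances. ∎

## D Proof of Proposition 12

Let $\theta:=x^2/q$. We have $\|Y\|_F^2=Mk$ and $\|Y\|_{1,2}=M\sqrt k$. The matrix $\theta I_k$ belongs to $\mathcal P_r$, and

$$\bar g(\theta xY,\theta I_k)=2\theta x-\theta x^2-2(1-x)\theta x=x^4/q.$$

Now let $W$ have rank at most $qr=x^2k$, and let $R$ be an orthogonal projector of rank $x^2k$ with $W=WR$. For each row,

$$2\langle Y_i,W_i\rangle-\|W_i\|^2-2\lambda\|W_i\|\le\big(\|Y_iR\|-\lambda\big)_+^2.$$

Hence $k\,g(W)\le\mathbb E\big(\|\xi^TR\|-\lambda\big)^2$, where $\xi^T$ is a uniform row of $Y$. Since $\|R\|_F=x\sqrt k$ and $\|R\|_{\rm op}=1$, Equation (8) and the triangle inequality in $L^2$ give

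$$k\,g(W)\le\big((2x-1)\sqrt k+\sqrt2\big)^2.\qquad∎$$
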